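\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\W}{\mathcal W}
\begin{document}
\title{A noise-adaptive $L_1$ penalized quantile estimator for high dimensional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $k$ sparse linear model with a fixed design, $p\ge n$ variables and i.i.d.\ errors from an unknown distribution $F$. Wang showed that the $L_1$ penalized least absolute deviation estimator has $L_2$ error $O(\sqrt{k\log p/n})$ when $F$ has median zero and satisfies a scale condition. We construct a polynomial time estimator, using neither $F$ nor $k$, whose error bound holds for every $F$ and adapts to its shape. The bound recovers Wang's rate with no assumption on the median. On designs with moderate entries it improves to $O(k\log p/n)$ for uniform or exponential errors. On such designs, for $\log n\lesssim k\le p^{1-\delta}$ and every log-concave $F$, the estimator attains the minimax rate for known $F$, up to a constant that does not depend on $F$. We prove the matching lower bound.
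\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{model}
Y=X\beta+z,
\end{equation}
where $X$ is a deterministic $n\times p$ matrix with rows $x_i'$ and columns $X_j$, and $p\ge n\ge4$. The columns are centered and satisfy $\|X_j\|_2^2\le n$. The support $T$ of $\beta$ has at most $k$ elements, where $k\ge1$. The errors $z_1,\dots,z_n$ are i.i.d.\ with an unknown distribution function $F$.

Wang \cite{W} analyzed the $L_1$ penalized least absolute deviation ($L_1$ PLAD) estimator, which minimizes $\|Y-X\gamma\|_1+\lambda\|\gamma\|_1$ with $\lambda$ of order $\sqrt{n\log p}$. He assumed that for some $a>0$,
\begin{equation}\label{scale}
P(z_i\ge x)\le\frac1{2+ax},\qquad P(z_i\le -x)\le\frac1{2+ax}\qquad(x>0).
\end{equation}
Under restricted eigenvalue conditions, his main theorem bounds the $L_2$ error by a multiple of $a^{-1}\sqrt{k\log p/n}$. The penalty does not involve $F$, and Cauchy errors are allowed.

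Several results of this kind are now available. Belloni and Chernozhukov \cite{BC} treat general quantiles. Alquier, Cottet and Lecu\'e \cite{ACL} replace $\log p$ by $\log(ep/k)$ for Lipschitz losses and sub-Gaussian designs. D'Orsi et al.\ \cite{dO} allow a fixed design and symmetric errors of which only a small fraction are bounded. Composite quantile and rank losses give better constants \cite{ZY,BFW,WPBLW}. All of these bounds decrease as $n^{-1/2}$. That order is minimax over the class (\ref{scale}), but it can be far from optimal for the distribution at hand.

In fixed dimension, extreme regression quantiles are known to converge at rate $n^{-1}$ when the error density jumps at an endpoint \cite{S,Ch}. Yi and Neykov \cite{YN} study the $L_\infty$ estimator and a lasso version of it for uniform errors. These methods are chosen with knowledge of the type of error. Adaptation to an unknown type has been studied for a location parameter by Kao, Xu and Zhang \cite{KXZ} and by Compton and Valiant \cite{CV}, and for linear regression by Compton and Schramm \cite{CS}. These three papers are the closest to ours in aim. To our knowledge they do not cover sparse models with $p\ge n$. The $\rho$-estimators of \cite{BBS} reach nonregular rates in very general models, but are not known to be computable in polynomial time here.

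Our estimator $\hat\beta$ fits at most $3n$ penalized quantile and composite quantile regressions on half of the data, and selects one of them on the other half. The $L_1$ PLAD fit with an intercept corresponds to the middle quantile. We make two contributions.

(1) For \emph{every} $F$, with high probability,
$$d\big(\|\hat\beta-\beta\|_2\big)\le C\sqrt{k\log p/n}.$$
Here $d(r)$ is a Hellinger-type distance between $F$ and its shift by $r$, computed over half-lines. This implies Wang's rate under (\ref{scale}). It gives polynomially faster rates when $F$ has a sharp endpoint, and exact recovery when $F$ has a large enough atom.

(2) For every log-concave $F$, symmetric or not, the same inequality holds for the Hellinger distance itself, provided that $k\gtrsim\log n$ and the entries of $X$ are moderate. For $k\le p^{1-\delta}$ we show that no estimator does better by more than a constant factor, even if it knows $F$.

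The penalties are explicit functions of $X$, and each fit is a linear program. The losses are Jaeckel's dispersions \cite{J}. We set the penalty to dominate a score whose distribution is known, following \cite{BRT,BC,W,WPBLW}. The selection step is a tournament in the tradition of \cite{B,DL}. The comparison of threshold tests with the Hellinger distance is related to the reverse data processing inequalities of \cite{PJL}.

Section 2 defines the losses, the penalties and the selection rule. Section 3 gives the design conditions, the main lemmas and the theorems. Section 4 contains examples, and Section 5 the proofs.

\section{Choice of Loss and Penalty}

Put $L=\lceil\log p\rceil$ and assume $L\le n$. For each column, average its $L$ largest absolute entries, and let $M$ be the largest of these averages. Set
$$\theta=M^2L/n .$$
The Cauchy--Schwarz inequality gives $\theta\le1$, and clearly $M\le\max_{i,j}|x_{ij}|$.

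Split the rows uniformly at random into a fitting set $N_1$ of size $n_1=\lfloor n/2\rfloor$ and a validation set $N_2$ of size $n_2=n-n_1$. For $e\in R^n$, let $e_{(1)}\le\dots\le e_{(n_1)}$ be its ordered entries on $N_1$. For $1\le m<n_1$ define
$$\ell_m(e)=\sum_{l=1}^{n_1}w^m_l\,e_{(l)},\qquad w^m_l=\frac m{n_1}-1\{l\le m\}.$$
This is the check loss at level $m/n_1$, minimized over an intercept. For $m=n_1/2$ it equals $\frac12\min_b\sum_{i\in N_1}|e_i-b|$.

Fix $c>1$. For a nonzero vector $\nu=(\nu_m)$ of nonnegative weights, put $w^\nu=\sum_m\nu_mw^m$ and
\begin{equation}\label{cand}
\hat\beta_\nu\in\arg\min_\gamma\Big\{\sum_m\nu_m\ell_m(Y-X\gamma)+\lambda_\nu\|\gamma\|_1\Big\},
\end{equation}
where
\begin{equation}\label{pen}
\lambda_\nu=7c\big(\sqrt L\,\|w^\nu\|_2+LM\|w^\nu\|_\infty\big).
\end{equation}

We use a family $\W$ made of two kinds of weights.
\begin{itemize}
\item \emph{Single levels.} For each $m$, take $\nu_m=1$ and all other weights zero.
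\item \emph{Composite levels.} Let $m_1<\dots<m_J$ be the powers of $4$ in $[\max(1,M^2L),\,n_1/2]$, if there are any. For each vector of positive integers $(\alpha_1,\dots,\alpha_J)$ with $\sum_j\alpha_j\le2J$, put weight $\alpha_j/\sqrt{m_j}$ on level $m_j$. Include also the mirror image, which puts that weight on level $n_1-m_j$.
\end{itemize}
Since $\binom{2J}{J}\le4^J\le n$, we have $|\W|\le3n$.

Let $\pi(l)\in N_1$ be the row carrying the $l$th smallest error, with ties broken at random. Whatever $F$ is, $(\pi(1),\dots,\pi(n_1))$ is a uniform sample without replacement from $\{1,\dots,n\}$. Hence the score $S_\nu=\sum_lw^\nu_lx_{\pi(l)}$ has a known distribution, and (\ref{pen}) is chosen to dominate it.

\begin{lemma}\label{L.score}
With probability at least $1-12p^{-2}$, we have $\lambda_\nu\ge c\|S_\nu\|_\infty$ for all $\nu\in\W$.
\end{lemma}

It remains to choose $\nu$. For $x,y\in[0,1]$ define
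$$\varrho(x,y)^2=\big(\sqrt{x+\theta}-\sqrt{y+\theta}\big)^2+\big(\sqrt{1-x+\theta}-\sqrt{1-y+\theta}\big)^2 .$$
For $\theta=0$, $\varrho$ is the Hellinger distance between two Bernoulli laws.

Given $\nu,\nu'\in\W$ and an integer $1\le g\le n_2/2$, order the validation rows by $x_i'(\hat\beta_\nu-\hat\beta_{\nu'})$, breaking ties by index. Let $A^+$ be the top $g$ rows and $A^-$ the bottom $g$ rows. Let $\hat F^\pm$ be the empirical distribution function of the residuals $Y_i-x_i'\hat\beta_\nu$, $i\in A^\pm$. If $\hat\beta_\nu$ is accurate, these two functions should be close. We therefore set
\begin{equation}\label{select}
V(\nu)=\max_{\nu',g}\ \sqrt{g/n}\ \sup_t\varrho\big(\hat F^+(t),\hat F^-(t)\big),\qquad
\hat\beta=\hat\beta_{\hat\nu},\quad\hat\nu\in\arg\min_{\nu\in\W}V(\nu).
\end{equation}
The procedure runs in polynomial time and uses only $X$, $Y$ and $c$.

\section{Properties of the Estimator}

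\subsection{Conditions on the design matrix}

Let $\bar C=(c-1)/(c+1)$ and $\Delta=\{h\in R^p:\|h_T\|_1\ge\bar C\|h_{T^c}\|_1\}$. Every $h\in\Delta$ satisfies $\|h\|_1\le(1+1/\bar C)\sqrt k\|h\|_2$. We assume that there are constants $0<\kappa\le\Lambda$ such that
\begin{equation}\label{design}
\|Xh\|_1\ge\kappa n\|h\|_2\quad\text{and}\quad\|Xh\|_2\le\Lambda\sqrt n\|h\|_2\qquad\text{for all }h\in\Delta .
\end{equation}
These are the $L_1$ restricted eigenvalue condition and the upper eigenvalue condition of \cite{W}. In the notation of that paper, they hold with $\kappa=\kappa_k^l(1+1/\bar C)^{-1/2}$ and $\Lambda=(2+1/\bar C)(\lambda_k^u/n)^{1/2}$.

Unless stated otherwise, $C,C_0,C_1,\dots$ denote constants depending only on $c$, $\kappa$ and $\Lambda$. They never depend on $F$. The value of $C$ may change from line to line.

\subsection{Important lemmas}

The first lemma shows that small random sets of rows inherit the lower bound in (\ref{design}).

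\begin{lemma}\label{L.sample}
There is $C_1\ge1$ such that the following holds with $g_0=C_1(kL+\sqrt k\,LM)$. If $A$ is a uniformly random set of $g\ge g_0$ rows, then with probability at least $1-2p^{-5}$,
\begin{equation}\label{inherit}
\sum_{i\in A}(x_i'h)_+\ge\frac{g\kappa}4\|h\|_2\qquad\text{for all }h\in\Delta .
\end{equation}
\end{lemma}

Since $\Delta=-\Delta$, the same bound then holds for the negative parts.

For the rest of this subsection assume $n\ge C_0kL$, with $C_0$ large enough that $n_2\ge g_0$. This is possible because $LM\le\sqrt{nL}$. Let $\mathcal E$ be the event on which the conclusion of Lemma \ref{L.score} holds and (\ref{inherit}) holds for $A=N_2$ and for every set $\{\pi(l+1),\dots,\pi(l+g)\}$ with $g\ge g_0$. There are at most $n^2$ such sets, so $P(\mathcal E)\ge1-14p^{-2}$.

Let $G_m(r)$ be the largest integer $g$ such that
$$g_0\le g\le\min(m,n_1-m)\quad\text{and}\quad z_{(m+g)}-z_{(m-g+1)}\le r,$$
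and let $G_m(r)=0$ if there is none. Write $r_*=\min_{\nu\in\W}\|\hat\beta_\nu-\beta\|_2$. The next lemma says that the errors cannot cluster at a scale smaller than the error of the best fit.

\begin{lemma}\label{L.cand}
On $\mathcal E$, we have $\hat\beta_\nu-\beta\in\Delta$ for all $\nu\in\W$. If moreover $r_*>0$, then
$$\sum_m\nu_m\,G_m(\kappa r_*/8)\le16\lambda_\nu\sqrt k/\kappa\qquad\text{for all }\nu\in\W .$$
\end{lemma}

We measure a shift $r\ge0$ of $F$ by
\begin{equation}\label{modulus}
d(r)=\sup_t\varrho\big(F(t),F(t+r)\big).
\end{equation}
The function $\varrho$ is a metric, and $\varrho(x,y)$ increases as the interval between $x$ and $y$ is enlarged. Therefore $d$ is nondecreasing and subadditive. In particular
\begin{equation}\label{subadd}
d(s)\le(1+s/r)\,d(r)\qquad(s\ge0,\ r>0).
\end{equation}
Also $d(0)=0$ and $d\le\sqrt2$. In this scale the rule (\ref{select}) does nearly as well as the best fit.

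\begin{lemma}\label{L.select}
Outside an event of probability at most $Cp^{-2}$,
$$d\big(\|\hat\beta-\beta\|_2\big)\le C\big(d(r_*)+\sqrt{L/n}\big).$$
\end{lemma}

\subsection{Main theorems}

\begin{theorem}\label{T.main}
Assume (\ref{design}). For every distribution function $F$, with probability at least $1-Cp^{-2}$,
$$d\big(\|\hat\beta-\beta\|_2\big)\le C\sqrt{\frac{k\log p}n}.$$
\end{theorem}

\begin{corollary}\label{C.main}
On the event of Theorem \ref{T.main}, the error $R=\|\hat\beta-\beta\|_2$ has the following properties.
\begin{enumerate}
\item[(i)] $\sup_t\{F(t+R)-F(t)\}\le C\sqrt{k\log p/n}$.
\item[(ii)] If (\ref{scale}) holds and $n\ge Ck\log p$, then $R\le Ca^{-1}\sqrt{k\log p/n}$.
\item[(iii)] If $F$ is supported on $[t_0,\infty)$, then $F((t_0+R)-)\le C(k+M^2)\log p/n$. The mirror statement holds at an upper endpoint.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (ii) is the rate in the main theorem of \cite{W}. Like parts (i) and (iii), it needs no bound on $M$. Three differences from \cite{W} should be noted. We impose (\ref{design}) on centered columns, because an unknown $F$ absorbs any constant. We use the identical distribution of the errors, which Wang assumes in his theorem but remarks is not essential there. We also do not track the dependence of $C$ on $\kappa$ and $\Lambda$.
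\end{remark}

When $F$ has a density $f$, let
$$H(r)=\Big(\int\big(\sqrt{f(x+r)}-\sqrt{f(x)}\big)^2dx\Big)^{1/2}.$$

\begin{theorem}\label{T.lc}
Assume (\ref{design}). For every $F$ with a log-concave density, with probability at least $1-Cp^{-2}$,
$$H\big(\|\hat\beta-\beta\|_2\big)^2\le C\,\frac{(k+\log n+M^2)\log p}n .$$
\end{theorem}

The next theorem is a lower bound for each single $F$ and each single design.

\begin{theorem}\label{T.lower}
Let $F$ have a log-concave density. Suppose that $p\ge8k$ and $(np)^{-1}\sum_{i,j}x_{ij}^4\le B$. There is $c_B>0$, depending only on $B$, with the following property. If $r>0$ and
$$H(r)^2\le c_B\min\{1,\ k\log(p/k)/n\},$$
then every estimator $\tilde\beta$, even one that uses $F$ and $k$, satisfies
$$\sup_{\|\beta\|_0\le k}P\big(\|\tilde\beta-\beta\|_2\ge r/4\big)\ge1/2 .$$
\end{theorem}

\begin{corollary}\label{C.opt}
Let (\ref{design}) hold for every $T$ of size at most $k$. Suppose that $(np)^{-1}\sum x_{ij}^4\le B$, $\log n+M^2\le Bk$ and $k\le p^{1-\delta}$. There is a constant $K$, depending only on $c,\kappa,\Lambda,B,\delta$, such that the following holds when $n\ge Kk\log p$. For any $F$ with a log-concave density, define $r_F$ by
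$$H(r_F)^2=k\log p/n .$$
Then $\|\hat\beta-\beta\|_2\le Kr_F$ with probability at least $1-Kp^{-2}$, for every $k$ sparse $\beta$. Conversely, every estimator has error at least $r_F/K$ with probability at least $1/2$, for some $k$ sparse $\beta$.
\end{corollary}

\begin{remark}
Corollary \ref{C.opt} loses no logarithmic factor, and its constant is uniform over all log-concave laws. We do not claim optimality for every $F$ outside that class. Nor do we obtain $\log(p/k)$ in place of $\log p$ in the upper bounds.
\end{remark}

\section{Examples}

Write $\epsilon=\sqrt{k\log p/n}$ and suppose that $\epsilon$ is small and $\log n+M^2=O(k)$. A centered and normalized Gaussian design has $M^2=O(\log n)$ with high probability. It also satisfies (\ref{design}) and the fourth moment condition with constants of order one. The table gives the order of our error bound for unit scale errors. The same estimator is used in every line.

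\begin{center}
\begin{tabular}{|l|c|c|}
\hline Error distribution & Error of $\hat\beta$ & Source\\
\hline Cauchy, Student, any law satisfying (\ref{scale}) & $\epsilon$ & Cor.\ \ref{C.main}(ii)\\
Gaussian, Laplace, logistic & $\epsilon$ & Cor.\ \ref{C.main}(i)\\
Gamma with shape $2$ & $\epsilon/\sqrt{\log(1/\epsilon)}$ & Thm.\ \ref{T.lc}\\
Gamma with shape $\alpha<2$ & $\epsilon^{2/\alpha}$ & Cor.\ \ref{C.main}(iii)\\
Uniform, exponential & $\epsilon^2$ & Cor.\ \ref{C.main}(iii)\\
Atom of mass $>C\epsilon$, anywhere & $0$ & Cor.\ \ref{C.main}(i)\\
Atom of mass $>C\epsilon^2$ at an endpoint & $0$ & Cor.\ \ref{C.main}(iii)\\
\hline
\end{tabular}
\end{center}

For the continuous laws in the table, recentered at their medians, the bound of \cite{W} is of order $\epsilon$. The third line uses $H(r)^2\asymp r^2\log(1/r)$. It shows the purpose of the composite levels: each of about $\log(1/\epsilon)$ quantile scales carries the same amount of information about $\beta$. For the log-concave laws in the table, Corollary \ref{C.opt} shows that the listed order is optimal when $k\le p^{1-\delta}$.

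\section{Proofs}

\subsection{Technical lemmas}

We use the following published facts.
\begin{itemize}
\item[(F1)] A sample without replacement from a finite set of reals is negatively associated \cite{JP}. Hence the moment generating function of a nonnegatively weighted sum is at most its value under sampling with replacement, and Bernstein's inequality applies.
\item[(F2)] For a convex function of the sum of a sample of vectors, the expectation without replacement is at most the expectation with replacement \cite{H,GN}.
\item[(F3)] Let $\Psi$ be convex and increasing on $[0,\infty)$, let $\varepsilon_i$ be independent random signs, and let $U$ be a bounded set of vectors. Then $E\Psi(\frac12\sup_{u\in U}|\sum\varepsilon_i(u_i)_+|)\le E\Psi(\sup_{u\in U}|\sum\varepsilon_iu_i|)$ \cite[Theorem 4.12]{LT}.
\item[(F4)] If two densities satisfy $f_1\le Kf_2$, then $\int f_1\log(f_1/f_2)\le(2+\log K)\int(\sqrt{f_1}-\sqrt{f_2})^2$ \cite[Lemma 5]{BM}.
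\item[(F5)] A convolution of log-concave functions is log-concave \cite{P}.
\end{itemize}

\begin{lemma}\label{L.cdf}
Let $\hat F$ be the empirical distribution function of $g$ independent real variables, and let $\bar F=E\hat F$. With probability at least $1-8gp^{-7}$, for all $t$,
$$\Big|\sqrt{\hat F(t)}-\sqrt{\bar F(t)}\Big|\le4\sqrt{L/g},\qquad\Big|\sqrt{1-\hat F(t)}-\sqrt{1-\bar F(t)}\Big|\le4\sqrt{L/g}.$$
In particular $\sup_t\varrho(\hat F(t),\bar F(t))\le6\sqrt{L/g}$.
\end{lemma}

\begin{proof}
Let $Z$ be a sum of independent Bernoulli variables with mean $\mu$. Chernoff's bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give
$$P\big(|\sqrt Z-\sqrt\mu|>\sqrt{7L}\big)\le2p^{-7}.$$
Apply this to the counts in $(-\infty,t_j]$, in $(-\infty,t_j)$ and in their complements, where $t_j=\inf\{t:g\bar F(t)\ge j\}$ for $1\le j<g$. Put $t_0=-\infty$ and $t_g=\infty$. On each $[t_j,t_{j+1})$ the function $g\bar F$ varies by at most $1$. By monotonicity, the deviation of the square roots of the counts is at most $\sqrt{7L}+1\le4\sqrt L$ for all $t$. Finally, adding $\theta$ to two numbers brings their square roots closer.
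\end{proof}

Now let $f$ be log-concave. Put $Q=F^{-1}$ and $\varphi=f\circ Q$. Then $\varphi'=(\log f)'\circ Q$ is nonincreasing, so $\varphi$ is positive and concave on $(0,1)$; see also \cite{Bo}. Consequently
\begin{equation}\label{concave}
\frac{\varphi(\tau)}\tau\ \text{is nonincreasing},\qquad\frac{\varphi(\tau)}{1-\tau}\ \text{is nondecreasing},\qquad|\varphi'(\tau)|\le\frac{\varphi(\tau)}{\min(\tau,1-\tau)} .
\end{equation}
For $0<\tau\le1/2$ define
$$s_-(\tau,r)=\min\{\tau,r\varphi(\tau)\},\qquad s_+(\tau,r)=\min\{\tau,r\varphi(1-\tau)\},$$
$$D(r)=\sup_{\tau\le1/2,\ \pm}\frac{s_\pm(\tau,r)}{\sqrt{\tau+\theta}} .$$
Reflecting the errors exchanges $s_-$ and $s_+$.

\begin{lemma}\label{L.lc}
Let $f$ be log-concave, $r>0$ and $K\ge1$.
\begin{enumerate}
\item[(a)] With $s=s_-(\tau,r)$, we have $Q(\tau+s/4)-Q(\tau-s/4)\le r$.
\item[(b)] $D(r)/5\le d(r)\le6D(r)$, and $D(Kr)\ge\min\{\sqrt KD(r)/2,\ 1/5\}$.
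\item[(c)] Let $\tau_j=4^{j-1}\tau_1$ for $1\le j\le J$, with $1/8<\tau_J\le1/2$. For an absolute constant $C$,
$$H(r)^2\le C\Big(\tau_1+\sum_\pm\sum_js_\pm(\tau_j,r)^2/\tau_j\Big).$$
\item[(d)] $H$ is continuous, nondecreasing and subadditive, and $H(Kr)^2\ge\min\{KH(r)^2/2,\ 1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (\ref{concave}), $\varphi\ge\varphi(\tau)/2$ on $[\tau/2,3\tau/2]$. Since $Q'=1/\varphi$, the difference is at most $s/\varphi(\tau)\le r$.

(b) By (a) and its reflection, for $s=s_\pm(\tau,r)$,
$$d(r)\ge\varrho(\tau-s/4,\tau+s/4)\ge\frac s{5\sqrt{\tau+\theta}} .$$
For the upper bound, note from (\ref{concave}) that
\begin{equation}\label{half}
\varphi(\sigma)\le2\varphi(\tau)\qquad(\sigma\le\tau\le1/2).
\end{equation}
An interval of length at most $r$ ending at $Q(\tau)$, $\tau\le1/2$, therefore has mass at most $2s_-(\tau,r)$. The $\varrho$ distance between the values of $F$ at its ends is then at most $2\sqrt2D(r)$. Cutting a general interval at the median gives $d(r)\le4\sqrt2D(r)\le6D(r)$.

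For the last claim let $s=s_-(\tau,r)$. If $Ks\le1/2$, put $\tau'=\max(\tau,Ks)$. Then $s_-(\tau',Kr)\ge Ks/2$ by (\ref{half}), and $\tau'+\theta\le K(\tau+\theta)$. Hence $D(Kr)\ge\sqrt Ks/(2\sqrt{\tau+\theta})$. If $Ks>1/2$, then $s_-(1/2,Kr)\ge1/4$ and $D(Kr)\ge1/5$. The same argument applies to $s_+$.

(c) Let $\Sigma$ denote the double sum. If $s_-(\tau_J,r)$ or $s_+(\tau_J,r)$ equals $\tau_J$, then $\Sigma>1/8$, and we are done because $H^2\le2$.

Otherwise let $\tau_-$ be the smallest $\tau_j$ with $r\varphi(\tau_j)\le\tau_j$. This inequality also holds at all larger levels. Either $\tau_-=\tau_1$, or the preceding level contributes $\tau_-/4$ to $\Sigma$. So $\tau_-\le\tau_1+4\Sigma$. Define $\tau_+$ by reflection, and put $x_-=Q(\tau_-)$ and $x_+=Q(1-\tau_+)$.

To the right of $x_-$ we have $(\log F)'=\varphi(F)/F\le1/r$. The part of $H(r)^2$ coming from $x<x_-$ is thus at most $F(x_-)+F(x_-+r)\le4\tau_-$. Likewise the part from $x>x_+-r$ is at most $4\tau_+$. By the Cauchy--Schwarz inequality, the remaining part is at most
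$$r^2\int_{x_-}^{x_+}\big((\sqrt f)'\big)^2=\frac{r^2}4\int_{\tau_-}^{1-\tau_+}\varphi'(\tau)^2d\tau .$$
The intervals $[\tau_j,4\tau_j]$ with $\tau_j\ge\tau_-$ cover $[\tau_-,1/2]$. By (\ref{concave}), the integral of $r^2\varphi'^2$ over $[\tau_j,\min(4\tau_j,1/2)]$ is at most $3r^2\varphi(\tau_j)^2/\tau_j=3s_-(\tau_j,r)^2/\tau_j$. The range above $1/2$ is symmetric.

(d) Continuity and subadditivity hold because $H(r)$ is the $L_2$ distance from $\sqrt f$ to its translate. The function $A(r)=\int\sqrt{f(x)f(x+r)}\,dx=1-H(r)^2/2$ is even, and it is log-concave by (F5). Since $A(0)=1$, it is nonincreasing for $r\ge0$ and satisfies $A(Kr)\le A(r)^K$. Thus $H(Kr)^2\ge2(1-e^{-KH(r)^2/2})$, which gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{L.score}}

Write $X=X^\circ+X^\bullet$, where $X^\bullet$ keeps the $L$ largest absolute entries of each column. Each column of $X^\bullet$ has $L_1$ norm at most $LM$, and all entries of $X^\circ$ are at most $M$ in absolute value.

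Fix $w=w^\nu$ and a column $j$. The contribution of $X^\bullet$ to the $j$th coordinate of $S_\nu$ is at most $LM\|w\|_\infty$. Since $\sum_lw_l=0$, we may center the column $X^\circ_j$. Its entries are then bounded by $2M$ and have mean square at most $1$.

Apply Bernstein's inequality, by (F1), to the positive and negative parts of $w$ separately. With probability at least $1-4e^{-x}$, the contribution of $X^\circ$ is at most
$$2\sqrt x\,\|w\|_2+\tfrac43Mx\|w\|_\infty .$$
For $x=4L$ the total is at most $\lambda_\nu/c$. A union bound over at most $3np$ pairs $(\nu,j)$ completes the proof.

\subsection{Proof of Lemma \ref{L.sample}}

Let
$$Z=\sup_{\|h\|_1\le1}\Big|\sum_{i\in A}(x_i'h)_+-\frac gn\sum_{i=1}^n(x_i'h)_+\Big|,$$
and define $Z^\circ$ in the same way from $X^\circ$. Then $Z\le Z^\circ+2LM$. Put $t=1/(4\max\{\sqrt{g/L},M\})$, and let $i_1,\dots,i_g$ be independent uniform rows. By (F2), symmetrization and (F3),
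$$Ee^{tZ^\circ}\le E\exp\Big(4t\Big\|\sum_{l=1}^g\varepsilon_lx^\circ_{i_l}\Big\|_\infty\Big)\le2p\max_j\Big(\frac1n\sum_i\cosh(4tx^\circ_{ij})\Big)^g\le2pe^{16t^2g}\le2pe^L .$$
Here we used $\cosh y\le1+y^2$ for $|y|\le1$. By Markov's inequality, $Z^\circ\le7L/t$ with probability at least $1-2p^{-5}$. On that event $Z\le30(\sqrt{gL}+LM)$.

The columns are centered, so $\sum_{i=1}^n(x_i'h)_+=\|Xh\|_1/2$. For $h\in\Delta$ we obtain
$$\sum_{i\in A}(x_i'h)_+\ge\Big(\frac{g\kappa}2-30(1+1/\bar C)\sqrt k\,(\sqrt{gL}+LM)\Big)\|h\|_2 .$$
This gives (\ref{inherit}) for $g\ge g_0$ when $C_1$ is large enough.

\subsection{Proof of Lemma \ref{L.cand}}

Fix $\nu$, and put $h=\hat\beta_\nu-\beta$, $u=Xh$ and $e=z-u$. Direct substitution gives
$$\ell_m(e)-\ell_m(z)=-\sum_lw^m_lu_{\pi(l)}+R_m,\qquad R_m=\sum_{l\le m}e_{\pi(l)}-\sum_{l\le m}e_{(l)}\ge0 .$$
Comparing the objective in (\ref{cand}) at $\hat\beta_\nu$ and at $\beta$, we get on $\mathcal E$
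$$\sum_m\nu_mR_m\le\frac{\lambda_\nu}c\|h\|_1+\lambda_\nu\big(\|h_T\|_1-\|h_{T^c}\|_1\big).$$
The left side is nonnegative, so $h\in\Delta$. It also follows that
\begin{equation}\label{basic}
\sum_m\nu_mR_m\le2\lambda_\nu\sqrt k\,\|h\|_2 .
\end{equation}

We now bound $R_m$ from below. With $b=e_{(m)}$ we have $\sum_{l\le m}e_{(l)}=mb-\sum_{i\in N_1}(b-e_i)_+$. Therefore
$$R_m=\sum_{l\le m}(e_{\pi(l)}-b)_++\sum_{l>m}(b-e_{\pi(l)})_+ .$$
Let $r=\kappa r_*/8$ and suppose that $g=G_m(r)>0$. There are two cases.
\begin{itemize}
\item If $b\le z_{(m)}$, then $e_{\pi(l)}-b\ge-u_{\pi(l)}-r$ for $m-g<l\le m$.
\item If $b>z_{(m)}$, then $b-e_{\pi(l)}\ge u_{\pi(l)}-r$ for $m<l\le m+g$.
\end{itemize}
In either case (\ref{inherit}) gives
$$R_m\ge g\big(\kappa\|h\|_2/4-r\big)\ge g\kappa\|h\|_2/8 .$$
Insert this in (\ref{basic}) and divide by $\|h\|_2\ge r_*>0$.

\subsection{Proof of Lemma \ref{L.select}}

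Condition on the split and on the errors in $N_1$, and suppose that $\mathcal E$ holds. The fits and the sets $A^\pm$ are now fixed, while the validation errors are still i.i.d. Put $u^\nu=X(\hat\beta_\nu-\beta)$. The mean of $\hat F^\pm(t)$ is
$$\bar F^\pm(t)=\frac1g\sum_{i\in A^\pm}F(t+u_i^\nu).$$
By Lemma \ref{L.cdf} and a union bound, with probability at least $1-144p^{-3}$ we have, for all $\nu,\nu',g$,
\begin{equation}\label{noise}
\sqrt{g/n}\,\sup_t\varrho\big(\hat F^\pm(t),\bar F^\pm(t)\big)\le6\sqrt{L/n}.
\end{equation}

Let $\nu_*$ attain $r_*$, and write $u^*=u^{\nu_*}$. We claim that for any set $A$ of $g$ rows and any reals $t_i$,
\begin{equation}\label{perturb}
\sqrt{g/n}\ \varrho\Big(\frac1g\sum_{i\in A}F(t_i+u_i^*),\ \frac1g\sum_{i\in A}F(t_i)\Big)\le(1+\Lambda)\,d(r_*).
\end{equation}
This is trivial if $r_*=0$. Otherwise, the joint convexity of $\varrho^2$ and (\ref{subadd}) bound the left side by
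$$n^{-1/2}\Big(\sum_{i\in A}d(|u_i^*|)^2\Big)^{1/2}\le n^{-1/2}d(r_*)\big(\sqrt g+\|u^*\|_2/r_*\big),$$
and (\ref{design}) proves the claim.

Put $\xi=2(1+\Lambda)d(r_*)+12\sqrt{L/n}$. Taking $t_i=t$ in (\ref{perturb}) and using (\ref{noise}) gives
$$V(\hat\nu)\le V(\nu_*)\le\xi .$$

Let $R=\|\hat\beta-\beta\|_2$. If $R\le16\Lambda r_*/\kappa$, the lemma follows from (\ref{subadd}). Otherwise put $y=u^{\hat\nu}-u^*=X(\hat\beta-\hat\beta_{\nu_*})$. By (\ref{inherit}) for $N_2$ and by (\ref{design}),
$$\sum_{i\in N_2}(y_i)_+\ge\frac{n\kappa R}8-n\Lambda r_*\ge\frac{n\kappa R}{16},\qquad\|y\|_2\le2\sqrt n\Lambda R .$$
Set $\eta=\kappa R/32$ and $q=\kappa^2/(64\Lambda)^2$. The validation rows with $y_i>\eta$ contribute at least $n\eta$ to the sum. By the Cauchy--Schwarz inequality there are at least $qn$ of them. In the same way at least $qn$ validation rows have $y_i<-\eta$.

Take $\nu=\hat\nu$, $\nu'=\nu_*$ and $g=\lceil qn\rceil$, which is at most $n_2/2$. Then $y_i>\eta$ on $A^+$ and $y_i<-\eta$ on $A^-$. For every $t$,
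$$\frac1g\sum_{i\in A^+}F(t+y_i)\ge F(t+\eta)\ge F(t-\eta)\ge\frac1g\sum_{i\in A^-}F(t+y_i).$$
Now use (\ref{perturb}) with $t_i=t+y_i$, together with (\ref{noise}). This gives $V(\hat\nu)\ge\sqrt q\,d(2\eta)-\xi$. Hence $d(\kappa R/16)\le2\xi/\sqrt q$, and (\ref{subadd}) finishes the proof.

\subsection{Proof of Theorem \ref{T.main} and Corollary \ref{C.main}}

Since $d\le\sqrt2$, we may assume $n\ge C_0kL$. We work on the intersection of $\mathcal E$, the event of Lemma \ref{L.select}, and the event of Lemma \ref{L.cdf} for the empirical distribution function $\hat F_1$ of the errors in $N_1$. It suffices to show that $d(r_*)\le C\sqrt{kL/n}$. We may assume $r_*>0$, and we put $r=\kappa r_*/8$.

Fix $t$. Let $l_0=n_1\hat F_1(t)$, $l_1=n_1\hat F_1(t+r)$ and $v=\min(l_1,n_1-l_0)$. Put $g=\lfloor(l_1-l_0)/2\rfloor$ and $m=l_0+g$. If $g\ge g_0$, then $G_m(r)\ge g$. Also $\|w^m\|_2^2=m(n_1-m)/n_1\le v$ and $\|w^m\|_\infty\le1$. Lemma \ref{L.cand} for the single level $m$ then gives $g\le C(\sqrt{kLv}+\sqrt k\,LM)$.

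Since $\sqrt k\,LM=\sqrt{kL\theta n}$, we have in all cases
$$l_1-l_0\le CkL+C\sqrt{kL(v+\theta n_1)} .$$
Each of the two differences in $\sqrt{n_1}\,\varrho(l_0/n_1,l_1/n_1)$ is at most
$$\min\Big\{\sqrt{l_1-l_0},\ \frac{l_1-l_0}{\sqrt{v+\theta n_1}}\Big\}\le C\sqrt{kL}.$$
Lemma \ref{L.cdf} allows us to replace $\hat F_1$ by $F$ at a cost of $12\sqrt{L/n_1}$. Taking the supremum over $t$ gives $d(r)\le C\sqrt{kL/n}$. By (\ref{subadd}) the same holds for $d(r_*)$, which proves the theorem.

Part (i) of the corollary follows from $\varrho(x,y)\ge|x-y|/2$. Under (\ref{scale}), the interval $(-R/2,R/2)$ has probability at least $aR/(4+aR)$, so (i) implies (ii). For (iii), let $t\uparrow t_0$ in (\ref{modulus}). This gives $d(R)\ge\sqrt{F((t_0+R)-)}-\sqrt\theta$.

\subsection{Proof of Theorem \ref{T.lc}}

Let $\zeta=(k+\log n+M^2)L/n$. Since $H^2\le2$, we may assume that $\zeta$ is smaller than a suitable constant. Composite levels then exist. The numbers $\tau_j=m_j/n_1$ satisfy the hypothesis of Lemma \ref{L.lc}(c), and
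$$\theta\le\tau_1\le C\zeta,\qquad J\le C\log n,\qquad g_0\le Cn\zeta .$$
We work on the same event as in the previous proof.

\emph{Step 1: $H(r_*)^2\le C\zeta$.} Assume $r_*>0$ and put $r=\kappa r_*/8$. Consider a composite weight $\nu$ with coefficients $\alpha$. For $i\le j$ we have $0\le\langle w^{m_i},w^{m_j}\rangle\le m_i$. Hence
$$\|w^\nu\|_2^2\le\sum_{i,j}\alpha_i\alpha_j2^{-|i-j|}\le3\|\alpha\|_2^2,\qquad\|w^\nu\|_\infty\le\frac{2\|\alpha\|_2}{\sqrt{m_1}}\le\frac{2\|\alpha\|_2}{M\sqrt L}.$$
Thus $\lambda_\nu\le C\sqrt L\|\alpha\|_2$.

Let $b_j=G_{m_j}(r)/\sqrt{m_j}$. If $b\ne0$, choose $\alpha_j=\max\{1,\lceil\sqrt Jb_j/\|b\|_2\rceil\}$. Then $\sum\alpha_j\le2J$, so the corresponding weight belongs to $\W$. Moreover $\|\alpha\|_2\le2\sqrt J$ and $\langle\alpha,b\rangle\ge\sqrt J\|b\|_2$. Lemma \ref{L.cand} gives
\begin{equation}\label{sumG}
\sum_jG_{m_j}(r)^2/m_j=\|b\|_2^2\le CkL .
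\end{equation}

Write $s_j=s_-(\tau_j,r)$. By Lemma \ref{L.cdf},
$$\big|n_1\hat F_1(Q(\tau_j\pm s_j/4))-(m_j\pm n_1s_j/4)\big|\le C\big(\sqrt{m_jL}+L\big).$$
By Lemma \ref{L.lc}(a), it follows that $z_{(m_j+g)}-z_{(m_j-g+1)}\le r$ for every integer $g$ with $1\le g\le n_1s_j/4-C(\sqrt{m_jL}+L)$. Any such $g$ is smaller than $g_0$ or at most $G_{m_j}(r)$. Since also $n_1s_j\le m_j$ and $g_0\ge L$, we obtain
$$n_1s_j\le4G_{m_j}(r)+C\sqrt{m_jL}+\min(m_j,Cg_0).$$
The $m_j$ grow geometrically, so $\sum_j\min(m_j,Cg_0)^2/m_j\le Cg_0$. With (\ref{sumG}) this yields
$$\sum_j\frac{s_j^2}{\tau_j}=\frac1{n_1}\sum_j\frac{(n_1s_j)^2}{m_j}\le\frac Cn(kL+JL+g_0)\le C\zeta .$$
The mirror weights give the same bound for $s_+$. Lemma \ref{L.lc}(c) shows that $H(r)^2\le C\zeta$, and subadditivity gives $H(r_*)^2\le C\zeta$.

\emph{Step 2: the selected fit.} Let $R=\|\hat\beta-\beta\|_2$, and assume $R>0$. Lemmas \ref{L.select} and \ref{L.lc}(b) give
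$$D(R)\le C_2\big(D(r_*)+\sqrt{L/n}\big).$$
Theorem \ref{T.main} gives $D(R)<1/5$, because $\zeta$ is small.

Suppose first that $D(r_*)\le\sqrt{L/n}$. Since $\tau_j\ge\theta$, each term of the sum in Lemma \ref{L.lc}(c), taken at $R$, is at most $2D(R)^2\le CL/n$. Hence $H(R)^2\le C(\tau_1+JL/n)\le C\zeta$.

Otherwise $r_*>0$ and $D(R)\le2C_2D(r_*)$. Apply Lemma \ref{L.lc}(b) with $K=R/r_*\ge1$ to get $K\le16C_2^2$. Then $H(R)\le CH(r_*)$, and Step 1 completes the proof.

\subsection{Proof of Theorem \ref{T.lower} and Corollary \ref{C.opt}}

Two shifts of $f$ may have infinite Kullback--Leibler divergence, so we compare each shift with a smoothed density. Take $c_B<1/16$, so that $H(r)<1/4$. Let $\tilde f$ be the density of $z_1+rW$, where $W$ is independent of $z_1$ with density $e^{-|w|}/2$.

Let $y$ be interior to the support of $f$, and suppose that $\tau=F(y)\le1/2$; the other case is symmetric. By (\ref{concave}), $\varphi\ge f(y)/4$ on $[\tau,\tau+1/4]$. Hence
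$$F(y+r)-F(y)\ge\tfrac14\min\{1,rf(y)\}.$$
The left side is at most the total variation distance between $f$ and its shift by $r$, which is at most $H(r)<1/4$. So the minimum equals $rf(y)$. Integrating the Laplace kernel over $[y,y+r]$ gives
$$\tilde f(y+s)\ge\tfrac18e^{-1-|s|/r}f(y)\qquad\text{for every }s\in R .$$
Write $f_s=f(\cdot-s)$. By (F4), the convexity of the squared Hellinger distance and Lemma \ref{L.lc}(d),
\begin{equation}\label{KL}
\int f_s\log(f_s/\tilde f)\le C(1+|s|/r)\,EH(|s-rW|)^2\le C(1+|s|/r)^3H(r)^2,
\end{equation}
with an absolute constant $C$.

Take $k$ disjoint blocks of $m=\lfloor p/k\rfloor\ge8$ columns. Independently in each block, choose a uniform column and give it the coefficient $\pm r/\sqrt k$ with a uniform sign. All other coefficients are zero. For this random $\beta$, Khintchine's inequality and the Cauchy--Schwarz inequality give
$$E(x_i'\beta)^4\le\frac{3r^4}{km}\sum_jx_{ij}^4\le\frac{6r^4}p\sum_jx_{ij}^4 .$$
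The mutual information $I$ between $\beta$ and $Y$ is at most the average divergence of the law of $Y$ given $\beta$ from $\tilde f^{\otimes n}$. By (\ref{KL}),
$$I\le C(1+B)\,nH(r)^2 .$$
Since $2m\ge p/k$, we can choose $c_B$ so that $I\le k\log(2m)/16$.

Two values of $\beta$ in the same open ball of radius $r/4$ differ in fewer than $k/8$ blocks. Any such ball thus has prior probability at most
$$2^k(2m)^{-7k/8}\le(2m)^{-5k/8}.$$
The data processing inequality for the event $\{\|\tilde\beta-\beta\|_2<r/4\}$ gives Fano's bound
$$P\big(\|\tilde\beta-\beta\|_2<r/4\big)\le\frac{I+\log2}{(5k/8)\log(2m)}\le\frac1{10}+\frac25=\frac12 .$$
This proves Theorem \ref{T.lower}.

For the corollary, constants may also depend on $B$ and $\delta$. Put $\epsilon^2=k\log p/n$, which is small by assumption. Theorem \ref{T.lc} gives $H(R)^2\le C\epsilon^2<1$ for $R=\|\hat\beta-\beta\|_2$. If $R\ge r_F$, Lemma \ref{L.lc}(d) gives $(R/r_F)\epsilon^2/2\le C\epsilon^2$. So $R\le Cr_F$.

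The same lemma gives $H(r_F/K')^2\le2\epsilon^2/K'$ for $K'\ge1$. We have $\log(p/k)\ge\delta\log p$, and $p\ge n\ge8k$. Hence Theorem \ref{T.lower} applies to $r=r_F/K'$ for a large enough constant $K'$, which proves the lower bound.

\end{document}
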